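\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tbx}{{\tilde{\mathbf{x}}}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ERM}{\mathsf{ERM}}
\newcommand{\Rej}{\mathsf{Rejectron}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{One Bet Suffices: A Short Proof of the Learning Guarantees for Arbitrary Test Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

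\begin{abstract}
We give a short proof of the main theorem of Goldwasser, Kalai, Kalai and Montasser (2020). For any class of VC dimension $d$ and any training and test distributions $P$ and $Q$, their algorithm $\Rej$ errs at rate $\tilde O(\sqrt{d/n})$ on $Q$ and abstains at rate $\tilde O(\sqrt{d/n})$ on $P$. The original proof invokes the $\eps$-net theorem for abstentions and a relative-deviation theorem for errors, and it uses a third argument for adversarial test examples. We replace all three by one inequality, whose proof comes down to the fact that $1+\lambda$ and $1-\lambda$ average to $1$. The only other tools are Sauer's lemma and the inequalities of Jensen and Markov. The algorithm is unchanged. We recover the adversarial guarantee exactly and the distributional guarantee with smaller constants.
\end{abstract}

\section{Introduction}

Suppose that a binary function $f$, from a class $C$ of VC dimension $d$, is to be learned from examples drawn iid from $P$, and that nothing is promised about the test examples. They may come from another distribution $Q$, as when a diagnostic model is moved to a new hospital. They may also be picked by someone who has studied the classifier, as when a fraudster finds one transaction that passes a filter and submits it a thousand times. A learner that has to label every test example can then be wrong on nearly all of them.

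\citet{GKKM}, henceforth GKKM, showed that learning becomes possible if the learner sees the unlabeled test examples and is allowed to abstain. They call this learning with \emph{redaction}. This paper proves their theorem from first principles.

\subsection{Redaction model and guarantees}

The learner receives $n$ labeled examples from $P$ and $n$ unlabeled examples from $Q$. It returns a classifier $h$ and a set $S$ outside of which it abstains, or \emph{rejects}. Write $\err_Q$ for the probability under $Q$ of a wrong prediction, and $\rej_P$ for the probability under $P$ of a rejection. The main theorem of GKKM says that their algorithm $\Rej$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:gkkm}
\err_Q\le 2\eps^*\quad\text{and}\quad \rej_P\le\eps^*,\qquad\text{where}\quad
\eps^*=\sqrt{\frac{8d\ln 2n}{n}}+\frac{8\ln(16/\delta)}{n}.
\end{equation}

It is easy to see that $\Rej$ does well on the samples it is given. The work lies in passing from those samples to unseen examples. GKKM do this once for rejections and once for errors, each time by adapting a different uniform convergence theorem.

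We use one bet for both. Let $\bu$ be a sample that the algorithm saw and $\bv$ a fresh sample from the same distribution. A gambler suspects that a set $A$ is underrepresented in $\bu$. She starts with one dollar, which is multiplied by $1+\lambda$ for each $v_i\in A$ and by $1-\lambda$ for each $u_i\in A$. Since $u_i$ and $v_i$ could equally well have been swapped, she expects no profit, even given the unordered pairs $\{u_i,v_i\}$. So if only $N$ sets can be told apart on the $2n$ points, the best one in hindsight pays at most $N$ in expectation. On the other hand, if $\Rej$ overfits, it exhibits a set with an exponentially large payoff. Markov's inequality says that this is unlikely.

Two things make the argument short. It bounds an expectation, so $\bv$ can be averaged out, with no need to show that $\bv$ is typical. And the stake $\lambda$ is free, so sets that miss $\bu$ and sets that meet it a few times are handled alike.

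\paragraph{Transductive analysis.}
GKKM also bound the rate $\rej_\bz$ at which a clean test set $\bz$ is rejected when an adversary has replaced it by arbitrary examples. This follows from the same bet, with $\bz$ in the role of $\bv$. Table~\ref{tab:compare} lists what is replaced in each case.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Quantity & Tool in GKKM (their lemma numbers) & Tool here\\
\midrule
$\rej_P$ & $\eps$-net theorem, cited (A.4, E.2) & the bet, $\lambda=1$\\
$\err_Q$ & relative-deviation theorem, cited (A.3, E.2) & the bet, $\lambda=1/3$\\
$\rej_\bz$ & sampling without replacement (A.1, B.3) & the bet, $\lambda=1$\\
\bottomrule
\end{tabular}
\caption{The probabilistic steps of the two proofs. The bet is our Lemma~\ref{lem:bet}.}
\label{tab:compare}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the two settings. Section~\ref{sec:main} states the algorithm and the theorems. The complete proof consists of Lemma~\ref{lem:alg} and Appendices~\ref{ap:analysis} and~\ref{ap:lemmas}.

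\section{Related work}\label{sec:related}

\paragraph{The original analysis.}
The closest work is that of GKKM, which is the only earlier proof of \eqref{eq:gkkm} that we know. The algorithm, its deterministic properties (Lemma~\ref{lem:alg}) and the idea of counting its possible outputs by Sauer's lemma are theirs. We reprove what we need. What we remove is the dependence on Theorems A2.1 and A3.1 of \citet{BEHW}, along with the lemmas that adapt them. The first is the $\eps$-net theorem. The second is a relative-deviation bound going back to Vapnik, whose classical proof needs both an exponential tail bound and a lower bound on the probability that a binomial variable exceeds its mean \citep[see][]{GM}.

\paragraph{Other routes to PQ learning.}
\citet{KKa} use a different algorithm to reduce the problem to reliable learning, with polynomial sample bounds. They add up the rejections round by round. Doing this for $\Rej$ with the usual PAC bound multiplies $\log(1/\delta)$ by the number of rounds, so it falls short of \eqref{eq:gkkm} for small $\delta$. \citet{KKb} choose where to abstain by solving a min-max problem. Their short argument is layered on a VC generalization bound, is implemented by convex optimization, and gives PQ bounds in expectation. For finite classes, and in a more general sequential setting, \citet{GPW} use the minimax theorem to find a small random set of classifiers that decides where to abstain. In their bound $\log(1/\delta)$ multiplies the complexity of the class. \citet{KPSV} show that distribution-free PQ learning is equivalent to testable learning with distribution shift.

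\paragraph{Symmetrization and exponential moments.}
The second sample is due to \citet{VC}, and swapping within pairs is a standard way to use it. \citet{Catoni} derives VC bounds from exponential moments under such exchanges. Weighting the two samples unequally is the idea behind offset and shifted processes \citep{LRS,ZH}, and a per-pair moment computation like ours underlies the fast-rate bound of \citet{SZ}. Lemma~\ref{lem:bet} is an elementary form of these ideas, and we do not claim the technique as new. Our contribution is to show that this one inequality carries the whole probabilistic analysis of $\Rej$, with no loss in the constants.

\section{Preliminaries and notation}\label{sec:prelim}

As in GKKM, the domain $X$ is countable, so measurability is automatic. The class $C$ consists of functions $X\to\{0,1\}$ and has finite VC dimension $d$. We assume $d\ge1$, since a class with one member gives no errors and no rejections. Throughout, $n\ge 1$, $\delta\in(0,1)$, $\log=\log_2$ and $0^0=1$. We abbreviate $\{x: c(x)\ne g(x)\}$ to $\{c\ne g\}$.

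The \emph{trace} of a set $A\subseteq X$ on a sequence $\bw\in X^m$ is $\{i:w_i\in A\}$, and $\#_\bw A$ denotes its size. Sauer's lemma \citep{Sauer} states that $C$ labels any $m$ points in at most $\sum_{i=0}^d\binom mi$ ways. Its proof is recalled at the end of Appendix~\ref{ap:lemmas}.

\section{Learning with redaction}\label{sec:model}

In both settings the learner is given $\bx\sim P^n$, the labels $f(\bx)$ under an unknown $f\in C$, and unlabeled test examples $\tbx\in X^n$. It outputs a \emph{selective classifier} $h|_S$, which predicts $h(x)$ for $x\in S$ and rejects all other $x$.

\subsection{PQ learning}

Here $\tbx\sim Q^n$ is independent of $\bx$, and the quantities to be bounded are
\[
\err_Q\coloneqq Q\bigl(S\cap\{h\ne f\}\bigr),\qquad \rej_P\coloneqq P(X\setminus S).
\]
The rejection rate under $Q$ exceeds $\rej_P$ by at most the total variation distance between $P$ and $Q$.

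\subsection{Transductive setting with white-box adversary}

Here a clean test set $\bz\sim P^n$ is drawn independently of $\bx$. An adversary who knows $\bx$, $\bz$, $f$ and the learner replaces $\bz$ by any $\tbx\in X^n$. The quantities to be bounded are
\[
\err_\tbx\coloneqq\tfrac1n\,\#_\tbx\bigl(S\cap\{h\ne f\}\bigr),\qquad
\rej_\bz\coloneqq\tfrac1n\,\#_\bz(X\setminus S).
\]

\section{Algorithm and guarantees}\label{sec:main}

Let $\ERM$ be any deterministic oracle that returns a member of $C$ with the fewest mistakes on a given labeled dataset. Figure~\ref{fig:alg} recalls the algorithm. It keeps looking for a classifier that matches $h$ on the training examples but contradicts it on many of the remaining test examples, and it rejects wherever the two differ.

\begin{figure}[ht]
\hrule\medskip
$\Rej(\bx,\by,\tbx,\eps)$:
\begin{itemize}
\item Set $h\coloneqq\ERM(\bx,\by)$ and $S_1\coloneqq X$.
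\item In round $t=1,2,\dots$:
\begin{enumerate}
\item Let $c_t\in C$ maximize
$s_t(c)\coloneqq\frac1n\,\#_\tbx\bigl(S_t\cap\{c\ne h\}\bigr)-\frac{n+1}{n}\,\#_\bx\{c\ne h\}$.
\item If $s_t(c_t)\le\eps$, output $h|_{S_t}$ and halt. Otherwise set $S_{t+1}\coloneqq S_t\setminus\{c_t\ne h\}$.
\end{enumerate}
\end{itemize}
\hrule
\caption{The algorithm of GKKM, with their default weight $n+1$ on training examples.}
\label{fig:alg}
\end{figure}

From now on $f\in C$, $\eps>0$ and $h|_S=\Rej(\bx,f(\bx),\tbx,\eps)$.

\begin{lemma}[Deterministic properties, from GKKM]\label{lem:alg}
For all $\bx,\tbx\in X^n$:
\begin{enumerate}
\item[(a)] the algorithm halts with $S=S_{T+1}$ for some $T<1/\eps$;
\item[(b)] $h,c_1,\dots,c_T$ all agree with $f$ on $\bx$;
\item[(c)] $\err_\tbx\le\eps$.
\end{enumerate}
Each round can be carried out with one call to $\ERM$.
\end{lemma}

\begin{proof}
Since $f\in C$ makes no training mistakes, neither does $h$. If round $t$ does not halt, then $s_t(c_t)>\eps$. Hence $c_t$ agrees with $h$ on $\bx$, as one disagreement would make its score negative, and $S_t\setminus S_{t+1}$ contains more than $\eps n$ test examples. These sets are disjoint, so (a) and (b) follow. In the last round, $\err_\tbx=s_{T+1}(f)\le s_{T+1}(c_{T+1})\le\eps$, which is (c).

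To find $c_t$, give $\ERM$ $n+1$ copies of each $(x_i,h(x_i))$ and one copy of $(\tilde x_i,1-h(\tilde x_i))$ for each $\tilde x_i\in S_t$. A classifier $c$ makes $\#_\tbx S_t-ns_t(c)$ mistakes on this dataset.
\end{proof}

\begin{theorem}[PQ guarantees]\label{thm:pq}
For all distributions $P,Q$ over $X$ and all
$\eps\ge\sqrt{\frac{6d\ln 2n}{n}}+\frac{6\ln(2/\delta)}{n}$,
\[
\Pr_{\bx\sim P^n,\ \tbx\sim Q^n}\bigl[\err_Q\le2\eps\ \text{ and }\ \rej_P\le\eps\bigr]\ge1-\delta.
\]
\end{theorem}

The value $\eps^*$ in \eqref{eq:gkkm} meets this condition, and taking $\eps=\eps^*$ gives Theorem~5.2 of GKKM. Their Theorem~5.3 is the next statement at the smallest allowed $\eps$.

\begin{theorem}[Transductive]\label{thm:trans}
For every distribution $P$ over $X$ and all
$\eps\ge\sqrt{\frac{2d\log 2n}{n}}+\frac{\log(1/\delta)}{n}$,
\[
\Pr_{\bx,\bz\sim P^n}\bigl[\text{for all }\tbx\in X^n:\ \err_\tbx\le\eps\ \text{ and }\ \rej_\bz\le\eps\bigr]\ge1-\delta.
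\]
\end{theorem}

Appendix~\ref{ap:analysis} proves both theorems, together with the trade-off between errors and rejections for other values of $\eps$. Here is the outline for the first.

\begin{proof}[Proof sketch for Theorem~\ref{thm:pq}]
On $2n$ points, $1/\eps$ classifiers can cut out at most $K=(2n)^{d/\eps}$ different sets. The set where one of $h,c_1,\dots,c_T$ is wrong has at most $K^2$ possible traces. It contains every rejected point and no training example, so we bet on it with $\lambda=1$. If $\rej_P>\eps$, the payoff is at least $2^{\eps n}$. Given $h$, the set where $h|_S$ errs has at most $K$ possible traces. It may contain $\eps n$ test examples, so we bet on it more cautiously, with $\lambda=1/3$. If $\err_Q>2\eps$, the payoff is at least $(2/3)^{\eps n}(4/3)^{2\eps n}\ge e^{\eps n/6}$. By Markov's inequality, the algorithm fails with probability at most $K^22^{-\eps n}+Ke^{-\eps n/6}\le\delta$.
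\end{proof}

\section{Conclusions}

Some form of VC argument has to appear in any proof of Theorem~\ref{thm:pq}. With $Q=P$, the theorem shows that the output of every $\ERM$ oracle has error at most $3\eps$ with high probability, so it contains the PAC learnability of VC classes. The proof given here needs little more than that classical fact does: one count and one random swap. It uses the algorithm only through Lemma~\ref{lem:alg}, so it applies to any other way of choosing the $c_t$ that satisfies (a)--(c). We have not revisited the lower bounds of GKKM, or their unsupervised and noisy variants.

\appendix

\section{Rejectron analysis (realizable)}\label{ap:analysis}

The analysis uses two lemmas, both proved in Appendix~\ref{ap:lemmas}. For $g\in C$ and real $k$, let $\cU_k(g)$ be the family of unions of at most $k$ sets of the form $\{c\ne g\}$ with $c\in C$.

\begin{lemma}[The count]\label{lem:count}
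For $k\ge2$, the family $\cU_k(g)$ has at most $(2n)^{dk}$ traces on any $2n$ points.
\end{lemma}

\begin{lemma}[The bet]\label{lem:bet}
Let $\cA$ be a nonempty family of subsets of $X$ with at most $N$ traces on any $2n$ points. For every distribution $D$ over $X$ and every $\lambda\in[0,1]$,
\[
\E_{\bu\sim D^n}\Bigl[\sup_{A\in\cA}\,(1-\lambda)^{\#_\bu A}(1+\lambda)^{nD(A)}\Bigr]
\ \le\
\E_{\bu,\bv\sim D^n}\Bigl[\max_{A\in\cA}\,(1-\lambda)^{\#_\bu A}(1+\lambda)^{\#_\bv A}\Bigr]
\ \le\ N.
\]
\end{lemma}

In either expectation, call the product inside the \emph{payoff} of $A$. By Markov's inequality, for every $b>0$,
\begin{equation}\label{eq:markov}
\Pr[\text{some }A\in\cA\text{ has payoff at least }b]\le N/b.
\end{equation}
In the rest of this section, $K\coloneqq(2n)^{d/\eps}$.

\subsection{Transductive guarantees (realizable)}

\begin{theorem}\label{thm:trans-trade}
For all $\eps,r>0$ and every distribution $P$,
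\[
\Pr_{\bx,\bz\sim P^n}\bigl[\rej_\bz>r\text{ for some }\tbx\in X^n\bigr]\le K^2\,2^{-rn}.
\]
\end{theorem}

\begin{proof}
If $\eps\ge1$, then $T=0$ and nothing is rejected, so assume $\eps<1$. For any $\tbx$, consider
\[
R\coloneqq\{h\ne f\}\cup\{c_1\ne f\}\cup\dots\cup\{c_T\ne f\}.
\]
Outside $R$ all these classifiers agree, so $R$ contains every rejected point. By Lemma~\ref{lem:alg}, $\#_\bx R=0$ and $T+1\le2/\eps$. Thus $R$ belongs to the fixed family $\cA=\cU_{2/\eps}(f)$, which has at most $K^2$ traces by Lemma~\ref{lem:count}. Take $D=P$, $\lambda=1$ and $(\bu,\bv)=(\bx,\bz)$. If $\rej_\bz>r$, then $R$ has payoff $2^{\#_\bz R}\ge2^{rn}$. Now apply \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
The bound on $\err_\tbx$ is Lemma~\ref{lem:alg}(c). Put $a=\sqrt{(2d\log 2n)/n}$, so that $a\le\eps$. Then
\[
\log K^2=na^2/\eps\le na\le\eps n-\log(1/\delta).
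\]
Hence Theorem~\ref{thm:trans-trade} with $r=\eps$ bounds the failure probability by $\delta$.
\end{proof}

\subsection{Generalization guarantees (realizable)}

\begin{theorem}\label{thm:pq-trade}
For all $\eps,r>0$ and all distributions $P,Q$,
\begin{align}
\Pr_{\bx\sim P^n}\bigl[\rej_P>r\text{ for some }\tbx\in X^n\bigr]&\le K^2\,2^{-rn},\label{eq:rej}\\
\text{and for each }\bx\in X^n,\qquad \Pr_{\tbx\sim Q^n}\bigl[\err_Q>2\eps\bigr]&\le K\,e^{-\eps n/6}.\label{eq:err}
\end{align}
\end{theorem}

\begin{proof}
Both parts use the first expectation in Lemma~\ref{lem:bet}.

For \eqref{eq:rej}, again assume $\eps<1$, and keep $R$, $\cA$, $D=P$, $\lambda=1$ and $\bu=\bx$ from the proof of Theorem~\ref{thm:trans-trade}. If $\rej_P>r$, then $R$ has payoff $2^{nP(R)}\ge2^{rn}$. Now apply \eqref{eq:markov}.

For \eqref{eq:err}, assume $\eps<1/2$, as otherwise the event is empty. Fixing $\bx$ fixes $h$. The set $W\coloneqq S\cap\{h\ne f\}$ of wrong predictions belongs to
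\[
\cA=\bigl\{\{h\ne f\}\setminus U:\ U\in\cU_{1/\eps}(h)\bigr\},
\]
by Lemma~\ref{lem:alg}(a). This family does not depend on $\tbx$, and it has at most $K$ traces by Lemma~\ref{lem:count}. Take $D=Q$, $\lambda=1/3$ and $\bu=\tbx$. Lemma~\ref{lem:alg}(c) gives $\#_\tbx W\le\eps n$. So if $\err_Q=Q(W)>2\eps$, then $W$ has payoff at least
\[
(2/3)^{\eps n}(4/3)^{2\eps n}=(32/27)^{\eps n}\ge e^{\eps n/6},
\]
where we used $32/27>1.185>e^{1/6}$. Now apply \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pq}]
Put $a=\sqrt{(6d\ln 2n)/n}$, so that $a\le\eps$. Then
\[
\ln K=\frac{na^2}{6\eps}\le\frac{na}{6}\le\frac{\eps n}{6}-\ln\frac2\delta,
\]
that is, $\beta\coloneqq Ke^{-\eps n/6}\le\delta/2$. By \eqref{eq:err}, $\Pr[\err_Q>2\eps]\le\beta$. By \eqref{eq:rej} and $2\ge e^{1/3}$, $\Pr[\rej_P>\eps]\le K^22^{-\eps n}\le\beta^2$. The failure probability is therefore at most $\beta+\beta^2\le\delta$.
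\end{proof}

Theorems~\ref{thm:trans-trade} and~\ref{thm:pq-trade} also contain the general trade-offs of GKKM (their Theorems A.2 and A.5). The choice $r=\frac1n\bigl(\frac{2d}{\eps}\log2n+\log\frac1\delta\bigr)$ makes $K^22^{-rn}=\delta$. This $r$ equals their bound on $\rej_\bz$ and is less than half their bound on $\rej_P$.

\section{Generalization lemmas}\label{ap:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
For each $A$, Jensen's inequality gives $(1+\lambda)^{nD(A)}\le\E_\bv\bigl[(1+\lambda)^{\#_\bv A}\bigr]$. Multiply by $(1-\lambda)^{\#_\bu A}$. The first inequality follows because a supremum of expectations is at most the expectation of the supremum.

For the second, generate $\bu,\bv$ by drawing $n$ pairs of iid points from $D$, and then tossing a fair coin for each pair to decide which point is $u_i$ and which is $v_i$. Condition on the pairs. The payoff of a fixed set $A$ is a product of $n$ independent nonnegative factors, one per pair. According to whether the pair has zero, one or two points in $A$, its factor has mean
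\[
1,\qquad \tfrac12(1+\lambda)+\tfrac12(1-\lambda)=1,\qquad\text{or}\qquad(1+\lambda)(1-\lambda)\le1.
\]
So the payoff has mean at most $1$. Sets with the same trace on the $2n$ points have the same payoff, whatever the coins show. The maximum over $\cA$ is therefore at most a sum of at most $N$ such payoffs, one per trace, and this sum has mean at most $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Every nonempty set of at most $j$ out of $m$ items is the set of entries of some $j$-tuple. Hence $\sum_{i=1}^j\binom mi\le m^j$. The inequality is strict when $m,j\ge2$, since two different tuples then have the same set of entries.

Put $M=(2n)^d\ge2$. By Sauer's lemma and this inequality, $C$ labels the $2n$ points in at most $1+M$ ways. One labeling is that of $g$, so the sets $\{c\ne g\}$ have at most $M$ nonempty traces. Each trace of $\cU_k(g)$ is a union of at most $j=\lfloor k\rfloor\ge2$ of these. The number of such unions is at most $1+\sum_{i=1}^j\binom Mi\le M^j\le M^k$.
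\end{proof}

For completeness, we recall the standard proof of Sauer's lemma, in the form due to \citet{Pajor}. Since $C$ shatters no set of more than $d$ points, it suffices to show that a nonempty family $F$ of labelings of a finite set shatters at least $|F|$ subsets. A single labeling shatters the empty set. A larger family splits into nonempty parts $F_0,F_1$ according to the label of some point $w$. By induction these parts shatter at least $|F_0|$ and $|F_1|$ sets, none of which contains $w$. The family $F$ shatters all of these sets, and it also shatters $B\cup\{w\}$ whenever both parts shatter $B$. This gives at least $|F_0|+|F_1|$ sets.

\end{document}
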